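# Least-Envy Rent Division under Budget and Rent Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounds on room rents and room-specific budgets can make envy-free rent division impossible. Known algorithms detect this. We ask how little envy an efficient algorithm can then achieve while meeting every constraint exactly. There are $n$ agents with quasi-linear utilities, and we assume that the constraints themselves can be met.

We give a polynomial-time algorithm whose *maximum* envy is at most seven times the least possible *total* envy. It is therefore a $7n$-approximation for every symmetric norm of the envy vector. For each such norm and each fixed $\delta>0$, a ratio of $n^{1-\delta}$ is NP-hard. For maximum envy, this holds even if the only constraint is that rents are nonnegative.

We also determine, up to logarithmic factors in the exponent, how much time a ratio of $n^\gamma$ for maximum envy requires, for each fixed $0<\gamma<1$. Time $2^{O(n^{1-\gamma}\log^3 n)}$ times a polynomial suffices. Under the Exponential Time Hypothesis, time $2^{o(n^{1-\gamma})}$ does not.

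## 1 Introduction

In rent division, $n$ agents must be assigned to $n$ rooms, and a fixed total rent must be split among them. With quasi-linear utilities and unrestricted rents, an *envy-free* (EF) allocation always exists. This is what lets a service such as *Spliddit* answer every request.

Practical restrictions remove that guarantee. Rents may have to be nonnegative, landlords may set floors and caps, and tenants have budgets. Gangam, Taherijam and Vazirani [15] combine rent bounds and room-specific budgets in one model, and decide in polynomial time whether an EF allocation survives. If none does, their algorithm returns "No solution". The rooms must still be assigned and the rent must still be paid.

We study the problem that remains: among the allocations meeting all constraints, find one with the least envy. An agent's envy is the utility she would gain by taking her favorite room at its posted rent. The main objective is the maximum envy. We also treat total envy and other norms. The table gives our results for polynomial time, where $\delta>0$ is any small constant.

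| Constraints | Objective | Ratio achieved | NP-hard ratio |
|---|---|---|---|
| Rent bounds only | total envy | $1$ | — |
| Rent bounds only | $\ell_p$ norm, $1<p\le\infty$ | $n^{1-1/p}$ | $n^{1-1/p-\delta}$ |
| Budgets, with or without rent bounds | any symmetric norm | $7n$ | $n^{1-\delta}$ |

The first two upper bounds follow from linear programming duality. The third needs a new argument. Exact algorithms rely on welfare-maximizing assignments and on the strongly connected components of the envy graph. With budgets, every welfare-maximizing assignment can be arbitrarily far from the least envy, and nearly tight edges do not split into components with nearly fixed rent differences. We prove an approximate lattice property that takes the place of these components. When the least envy is zero, our algorithm finds an EF allocation, so it contains the feasibility result of [15].

The lower bounds show that exact tractability is fragile. Suppose that valuations lie in $\{0,1,2,3\}$ and rents only have to be nonnegative. It is NP-hard to tell whether everyone's envy can be kept below $n^{-1+\delta}$, or whether someone's envy must reach $1/8$.

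Our last result is a trade-off between time and maximum envy under both kinds of constraints. For every $2\le\rho\le n$, we obtain a $\rho$-approximation in time $2^{O((n/\rho)\log^3 n)}$ times a polynomial. For $\rho=n^\gamma$ with fixed $0<\gamma<1$, the exponent is optimal up to the logarithmic factors under the Exponential Time Hypothesis (ETH). All our algorithms are deterministic.

**Organization.** Section 2 discusses earlier work, and Section 3 fixes notation. Section 4 treats rent bounds alone. Section 5 shows what changes under budgets. Section 6 gives the two algorithms for the combined model. Statements marked † are proved in Appendix A.

## 2 Related Work

Without constraints, the existence of EF allocations goes back to Svensson [22] and Alkan, Demange and Gale [2]. Aragones [3] gave an efficient algorithm, and Gal et al. [14] studied how to choose among EF allocations. Brams and Kilgour [7] discuss the conflict between envy-freeness and nonnegative rents.

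The closest works are those of Procaccia, Velez and Yu [21], for one budget per agent, and Gangam et al. [15], whose model we use. Both decide whether an exactly EF allocation exists. Earlier responses to nonexistence change the constraints or the fairness notion. Budgets may be exceeded in [21], and they are made soft in [4, 23]. Airiau et al. [1] adapt envy-freeness to unequal budgets, or let tenants change rooms during the lease. We keep the constraints, the deterministic assignment and the usual notion of envy. We know of no earlier approximability results for this problem.

Envy minimization without money was studied by Lipton et al. [18], where even recognizing zero envy is NP-hard, and for house allocation by Kamiyama et al. [17]. Minimizing the subsidy needed for exact envy-freeness is hard when there are spare houses [10, 11]. Bredereck et al. [8] study exact envy-freeness with budgeted transfers when agents receive bundles. Here every room is used, each agent gets one, and zero envy is easy to recognize. Trade-offs of the form "ratio $\rho$ in time about $2^{n/\rho}$" are known for independent set and related problems [9].

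We borrow several ideas. Lemma 1 is the duality gap of the assignment problem, familiar from the auction algorithm [6]. Lemma 3 is an approximate form of the lattice argument of Demange and Gale [12]. Lemma 5 uses a doubling rule in the style of Littlestone's Winnow [19]. Lemma 6 adapts Bartal's random ball growing [5] to round-trip distances (see [20] for related decompositions), and derandomizes it by conditional expectations [13].

## 3 Preliminaries

### 3.1 Rent Division Problem

The agents $\mathcal A$ and the rooms $\mathcal R$ are both indexed by $\{1,\dots,n\}$, where $n\ge2$. Agent $i$ values room $j$ at $v_{ij}$, and her utility at rent $r_j$ is $v_{ij}-r_j$. An *allocation* $(\sigma,r)$ consists of a bijection $\sigma:\mathcal A\to\mathcal R$ and rents that sum to a given total $R_t$. Define

$$s_{ij}(r)=\max_k\,(v_{ik}-r_k)-(v_{ij}-r_j)\ \ge 0 .$$

The *envy* of agent $i$ is $s_{i\sigma(i)}(r)$. The *total envy* is the sum of these $n$ numbers.

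Each $s_{ij}$ is convex in $r$. Lowering every rent by an amount in $[0,a]$ raises $s_{ij}$ by at most $a$. For vectors, we read inequalities, minima, maxima and the addition of a scalar coordinatewise.

### 3.2 Welfare-maximizing assignments

Renumber the rooms so that the identity assignment maximizes the welfare $\sum_i v_{i\sigma(i)}$. Assignment duality gives, in polynomial time, rents $\bar r$ at which the identity is EF. Put

$$c_{ij}=(v_{ii}-\bar r_i)-(v_{ij}-\bar r_j).$$

Then $c_{ij}\ge0$ and $c_{ii}=0$. The sum $c(\sigma)=\sum_i c_{i\sigma(i)}$ is the welfare lost by $\sigma$.

In the algorithms we measure each rent relative to $\bar r$, and shift the total rent and all constraints accordingly. With this convention,

$$s_{ij}(r)=c_{ij}+r_j-\min_k\,(c_{ik}+r_k).$$

Write $f_i(r)=s_{ii}(r)$ and $F(r)=\sum_i f_i(r)$, so that

$$s_{ij}(r)=c_{ij}+r_j-r_i+f_i(r).\tag{1}$$

Summing (1) over an assignment gives the following identity.

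**Lemma 1.** For every assignment $\sigma$ and every $r\in\mathbb R^n$, we have $\sum_i s_{i\sigma(i)}(r)=c(\sigma)+F(r)$.

### 3.3 Weighted Envy Graph

The *weighted envy graph* is the complete directed graph on the rooms in which arc $(i,j)$ has length $c_{ij}$. Let $D(j,k)$ be its shortest-path distance. By (1), $r_i-r_j\le c_{ij}+f_i(r)$ on every arc. Summing along a path gives the next lemma.

**Lemma 2.** Let $P$ be a simple path from $j$ to $k$, and let $T$ be the set of tails of its arcs. Then $r_j-r_k\le c(P)+\sum_{i\in T}f_i(r)$.

For $a\ge0$, let

$$N_a=\{r:\ r_j-r_k\le D(j,k)+a\ \text{ for all } j,k\}.$$

This set is defined by difference constraints, so it is convex and closed under minima and maxima. By Lemma 2, $F(r)\le a$ implies $r\in N_a$. Also, $r\in N_0$ implies $F(r)=0$.

### 3.4 Model

As in [15], an instance $I=(\mathcal A,\mathcal R,V,R_t,b,l,u)$ also specifies rent bounds $l_j,u_j$ and room-specific budgets $b_{ij}$. An allocation is *feasible* if $l\le r\le u$ and $r_{\sigma(i)}\le b_{i\sigma(i)}$ for all $i$. Budgets restrict payments only: an agent may envy a room that she cannot afford.

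Let $\beta_{ij}=\min(b_{ij},u_j)$, and let $\beta^\sigma_j=\beta_{\sigma^{-1}(j)\,j}$ be the cap that $\sigma$ places on room $j$. An allocation is feasible exactly when $l\le r\le\beta^\sigma$. Call a pair $(i,j)$ *admissible* if $\beta_{ij}\ge l_j$. A feasible allocation exists if and only if $\sum_j l_j\le R_t$ and some perfect matching of admissible pairs has $\beta$-weight at least $R_t$. This is easy to test, and we assume throughout that it holds.

A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates. For such a norm and any $z\ge0$,

$$\Big(\frac1n\sum_i z_i\Big)\,\|\mathbf 1\|\ \le\ \|z\|\ \le\ \big(\max_i z_i\big)\,\|\mathbf 1\|.\tag{2}$$

The data are rational, with encoding length $|I|$, and bounds may be absent. For a fixed assignment, minimizing maximum envy, minimizing total envy and meeting given envy targets are all linear programs. These have solutions of polynomial bit length, which has two consequences. First, the algorithms may replace absent bounds by large finite ones. Second, the least maximum envy and the least total envy are either $0$ or lie between $2^{-\mathrm{poly}(|I|)}$ and $2^{\mathrm{poly}(|I|)}$.

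We use ETH in the following form, given by the sparsification lemma [16]: for some $\delta_0>0$, 3-SAT with $m$ clauses cannot be decided in time $O(2^{\delta_0m})$.

## 4 Least-envy allocation with bounds on room rents

Without budgets, the feasible rents do not depend on the assignment. The two terms in Lemma 1 can therefore be minimized separately.

**Theorem 1.** If there are no budgets, a feasible allocation of least total envy can be found in polynomial time. For every $1\le p\le\infty$, it approximates the least $\ell_p$ norm of envy within $n^{1-1/p}$.

*Proof.* Use the identity assignment, and minimize $F$ over the feasible rents by linear programming. By Lemma 1, the resulting envy vector $z$ has the least sum. For any other feasible envy vector $z'$,
$$\|z\|_p\le\|z\|_1\le\|z'\|_1\le n^{1-1/p}\|z'\|_p.\qquad\blacksquare$$

This rule may place all the envy on one agent. The next theorem shows that, in the worst case, no efficient rule spreads it much better.

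**Theorem 2.**† Consider instances with valuations in $\{0,1,2,3\}$ whose only constraint, besides the total rent, is $r\ge0$.

1. For fixed $1<p\le\infty$ and $0<\delta<1-1/p$, it is NP-hard to approximate the least $\ell_p$ norm of envy within $n^{1-1/p-\delta}$.
2. Under ETH, for fixed $0<\gamma<1$, the least maximum envy cannot be approximated within $n^\gamma$ in time $2^{o(n^{1-\gamma})}$.
3. Under ETH, the least maximum envy cannot be approximated within $o(n/\log n)$ in polynomial time.

All three statements also hold if the only constraint is $r\le1$.

The constraint $r\le1$ can be read as a common rent cap or as a common budget. Reading $1-r_j$ as a payment, it also describes the allocation of $n$ houses to $n$ agents with a fixed total subsidy.

The reduction uses long chains of rooms. A chain can carry a rent difference of $1$ while giving each of its agents very little envy. The assignment decides in which direction the rent falls gradually, and this choice encodes a truth value.

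## 5 Least-envy allocation with agent budgets

Budgets tie the rents to the assignment, and the argument of Theorem 1 fails.

**Example 1.** Two agents have valuations $(1+\varepsilon,1)$ and $(1,1)$, and $R_t=2$. Let $b_{11}=0$, and let all other budgets be $2$. The unique welfare-maximizing assignment forces the rents $(0,2)$, so agent 2 has envy $2$. The other assignment, with rents $(1,1)$, has total envy $\varepsilon$.

In fact, total envy now becomes as hard to approximate as maximum envy.

**Theorem 3.**† Fix $0<\delta<1$ and a symmetric norm on each $\mathbb R^n$. It is NP-hard to find a feasible allocation that approximates the least norm of envy within $n^{1-\delta}$. This holds with no rent bounds, polynomially bounded integer valuations, and a single budget in $\{0,1\}$ for each agent.

## 6 Least-envy allocation with bounds on room rents and room-specific agent budgets

### 6.1 A polynomial-time algorithm

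Let $\tau\ge0$ be a guess for the least total envy. Call an assignment *cheap* if its pairs are admissible and $c(\sigma)\le\tau$. Call a pair $(i,j)$ *near-tight* if it is admissible and $c_{ij}+D(j,i)\le\tau$. Every pair of a cheap assignment is near-tight, since it lies on a cycle of the permutation, and that cycle has length at most $\tau$.

Since $D(j,k)\le D(j,i)+c_{ik}$ for every $k$, we have

$$s_{ij}(r)\le\tau+a\qquad\text{whenever $(i,j)$ is near-tight and } r\in N_a.\tag{3}$$

Define

$$z^\sigma_j=\min_k\big(\beta^\sigma_k+D(j,k)\big),\qquad q_j=\max_{\sigma\text{ cheap}}z^\sigma_j .$$

Then $z^\sigma\le\beta^\sigma$, and $z^\sigma\in N_0$ by the triangle inequality. Hence $q\in N_0$.

The vector $q$ can be computed in polynomial time. Indeed, $q_j\ge t$ holds exactly when some cheap assignment uses only pairs $(i,k)$ with $\beta_{ik}+D(j,k)\ge t$. This is a minimum-cost matching problem, and only $n^2$ values of $t$ need to be tried.

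Different coordinates of $q$ may come from different assignments. The main step is to show that one assignment can nearly afford all of $q$ and still collect the full rent.

> **Algorithm 1: Low-Envy$(I,\tau)$**
>
> **Input:** An instance $I$ and a guess $\tau\ge0$.
>
> **Output:** A feasible allocation, or "fail" if some step has no solution.
>
> 1. Compute $q$.
> 2. Keep the near-tight pairs $(i,k)$ with $\beta_{ik}\ge q_k-4\tau$.
> 3. On these pairs, find a perfect matching $\sigma$ of maximum weight, where $(i,k)$ has weight $\min(\beta_{ik},q_k+\tau)$.
> 4. Return $\sigma$ with feasible rents that minimize its maximum envy.

In the next two lemmas, $(\sigma^*,r^*)$ is a feasible allocation of total envy at most $\tau$. By Lemmas 1 and 2, $\sigma^*$ is cheap and $r^*\in N_\tau$. Since $r^*\le\beta^{\sigma^*}$, it follows that

$$r^*\le z^{\sigma^*}+\tau\le q+\tau.\tag{4}$$

**Lemma 3.** For every room $j$, there are a vector $z\in N_0$ with $z_j=q_j$ and an assignment $\nu$ of near-tight pairs such that $c(\nu)\le2\tau$ and $\beta^\nu\ge\max(r^*,\,z-2\tau)$.

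*Proof.* Let $\sigma'$ be a cheap assignment attaining $q_j$, and let $z=z^{\sigma'}$. Compare the rooms $\sigma'(i)$ and $\sigma^*(i)$ for agent $i$, once at $z$ and once at $r^*$. Adding the two comparisons gives

$$(z-r^*)_{\sigma'(i)}-(z-r^*)_{\sigma^*(i)}\ \le\ s_{i\sigma'(i)}(z)+s_{i\sigma^*(i)}(r^*).$$

The right-hand sides are nonnegative, and by Lemma 1 they sum to at most $2\tau$. Each component of $\sigma'\cup\sigma^*$ is an alternating cycle or a shared edge. So $z-r^*$ varies by at most $2\tau$ over the rooms of a component.

If $z\ge r^*$ throughout a component, let $\nu$ follow $\sigma'$ there. Then $\beta^\nu\ge z\ge r^*$ on it. Otherwise $z\le r^*+2\tau$ throughout the component, and we let $\nu$ follow $\sigma^*$. Then $\beta^\nu\ge r^*\ge z-2\tau$ on it.

Every pair of $\nu$ belongs to a cheap assignment. Since $c\ge0$, we have $c(\nu)\le c(\sigma')+c(\sigma^*)\le2\tau$. ∎

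Merging these $n$ assignments one after another would let the errors add up. An augmenting-path argument avoids this.

**Lemma 4.** Let $G$ consist of the near-tight pairs $(i,k)$ with $\beta_{ik}\ge\max(r^*_k,\,q_k-4\tau)$. Then $G$ has a perfect matching.

*Proof.* Among the maximum matchings of $G$, choose $\mu$ to minimize $\sum_{(i,k)\in\mu}s_{ik}(q)$. Suppose that room $j$ is unmatched, and take $z$ and $\nu$ from Lemma 3. Follow the alternating path

$$k_0=j,\qquad i_g=\nu^{-1}(k_g),\qquad k_{g+1}=\mu(i_g).$$

It ends at an agent unmatched by $\mu$. We show by induction on $t$ that each pair $(i_t,k_t)$ is in $G$. The path is then augmenting, a contradiction.

Suppose the claim holds for all $g<t$, and put
$$\Gamma=\sum_{g<t}\big(c_{i_gk_{g+1}}-c_{i_gk_g}\big),$$
which is $0$ if $t=0$. For any vector $x$,

$$\sum_{g<t}\big(s_{i_gk_{g+1}}(x)-s_{i_gk_g}(x)\big)=\Gamma+x_{k_t}-x_j .$$

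Moving each $i_g$ with $g<t$ to room $k_g$ gives a maximum matching of $G$. By the choice of $\mu$,

$$\Gamma+q_{k_t}-q_j\le0.$$

The total envy of $\nu$ at $z$ is $c(\nu)\le2\tau$, so

$$\Gamma+z_{k_t}-z_j\ge-2\tau.$$

Since $z_j=q_j$, these inequalities give $z_{k_t}\ge q_{k_t}-2\tau$. Lemma 3 now gives $\beta_{i_tk_t}\ge\max(r^*_{k_t},\,q_{k_t}-4\tau)$, as required. ∎

**Theorem 4.** For arbitrary rent bounds and room-specific budgets, let $\tau^*$ be the least total envy of a feasible allocation. A feasible allocation of maximum envy at most $7\tau^*$ can be found in polynomial time. It is a $7n$-approximation for all symmetric norms simultaneously.

*Proof.* Run Algorithm 1 with some $\tau\ge\tau^*$. The matching of Lemma 4 is available in Step 3. By (4), its weight is at least $\sum_kr^*_k=R_t$. For the matching $\sigma$ that is chosen, put

$$r^+=\min(\beta^\sigma,q+\tau),\qquad r^-=\min(r^+,r^*).$$

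Then $\sum_k r^-_k\le R_t\le\sum_k r^+_k$. Both vectors lie between $l$ and $\beta^\sigma$, by admissibility and (4).

Since $q-4\tau\le r^+\le q+\tau$, we have $r^+\in N_{5\tau}$. As $r^*\in N_\tau$, also $r^-\in N_{5\tau}$. Some convex combination of $r^-$ and $r^+$ sums to $R_t$. It is feasible for $\sigma$, and by (3) its maximum envy is at most $6\tau$. Step 4 does at least as well.

Try $\tau=0$ and the polynomially many powers of $7/6$ in the range given in Section 3.4. Return the output of least maximum envy. One guess lies in $[\tau^*,7\tau^*/6]$, which proves the first claim.

By (2), the output has norm at most $7\tau^*\|\mathbf 1\|$, while every feasible allocation has norm at least $\tau^*\|\mathbf 1\|/n$. ∎

### 6.2 Trading time for envy

Suppose we are given envy targets $a_1,\dots,a_n\ge0$ with sum $\tau>0$, and an accuracy $0<\eta\le1$. We aim to meet each target up to $\eta\tau$. Set

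$$L=\lceil2\log_2(2n)\rceil,\qquad\Delta=\frac{\eta\tau}5,\qquad\lambda=\frac{\Delta}{7L},\qquad h=\Big\lceil\frac{L\tau}\lambda\Big\rceil=O\Big(\frac{\log^2n}\eta\Big).$$

We will show that $O(h\log n)$ bits describe enough of an unknown allocation to reconstruct one that is nearly as good. The description groups the rooms into parts of nearly equal shifted rent. These parts play the role that strongly connected components play in the exact algorithms.

**Definition 1.** An *outline* consists of a partition of the rooms, a set $B$ of agents, and a map $\pi:B\to\mathcal R$. It *fits* $(\sigma^*,r^*)$ if:

- $|r^*_j-r^*_k|\le\Delta$ whenever rooms $j$ and $k$ are in the same part;
- $\sigma^*(i)=\pi(i)$ for $i\in B$;
- for $i\notin B$, rooms $i$ and $\sigma^*(i)$ are in the same part, $c_{i\sigma^*(i)}\le\Delta$, and $f_i(r^*)\le\Delta$.

We first find arc lengths that the unknown rents nearly respect. For $e\in\mathbb R^n_{\ge0}$, let $D_e$ be the shortest-path distance when arc $(i,k)$ has length $c_{ik}+e_i$.

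**Lemma 5.** In time $n^{O(h)}$ times a polynomial, we can list $n^{O(h)}$ vectors $e\ge0$ with the following property. For every $r$ with $F(r)\le\tau$, some listed $e$ satisfies $\sum_ie_i\le L\tau$ and

$$r_j-r_k\le D_e(j,k)+\lambda\qquad\text{for all }j,k.\tag{5}$$

*Proof.* Start with $e_i=\tau/n$ for all $i$. A *move* on $(j,k)$ takes a shortest simple path from $j$ to $k$ under the current lengths, with a fixed rule for ties, and doubles $e_i$ on the set $T$ of its tails. List all vectors reachable in at most $h$ moves.

Given $r$, keep making moves on pairs that violate (5). Before each such move, Lemma 2 gives

$$\sum_{i\in T}e_i+\lambda<\sum_{i\in T}f_i(r)\le\tau .$$

In particular, no $e_i$ ever exceeds $2\tau$. So the potential $\Psi=\sum_if_i(r)\log_2(ne_i/\tau)$ is always at most $\tau\log_2(2n)$.

The quantity $\Psi-\sum_ie_i$ starts at $-\tau$. Each move increases it by $\sum_{i\in T}(f_i(r)-e_i)>\lambda$. After $t$ moves,

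$$t\lambda+\sum_ie_i\le\tau+\tau\log_2(2n)\le L\tau .$$

Thus the process stops within $h$ moves, at a vector with both properties. ∎

Next we need partitions that cut few arcs of an unknown family of short cycles.

**Lemma 6.**† Let $H$ be a strongly connected directed multigraph on $n$ vertices, with nonnegative rational lengths and distances $D_H$. Given a rational $\kappa>0$, we can compute $n^4$ partitions of its vertices in polynomial time such that:

1. in each partition, $D_H(j,k)\le2L\kappa$ whenever $j$ and $k$ share a part;
2. for every family of vertex-disjoint directed cycles, each of length at most $\kappa$ and of total length $W$, some partition separates the ends of at most $8W/\kappa+2$ of their arcs.

**Lemma 7.** In time $n^{O(h)}$ times a polynomial, we can list $n^{O(h)}$ outlines such that every allocation of total envy at most $\tau$ is fitted by one of them.

*Proof.* Enumerate all combinations of:

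- a vector $e$ from Lemma 5;
- at most $6h$ extra arcs, called *links*, each of length $2\lambda$;
- a partition from Lemma 6 with $\kappa=3\lambda$, where $H$ consists of the links and all arcs $(i,k)$ with lengths $c_{ik}+e_i$;
- a set $B$ of at most $46h+2$ agents and a map $\pi$ on it.

There are $n^{O(h)}$ combinations. Fix $(\sigma^*,r^*)$ of total envy at most $\tau$. We show that one combination fits it.

By Lemma 1, $F(r^*)\le\tau$, so we may choose $e$ for $r^*$ by Lemma 5. The arcs $(i,\sigma^*(i))$ form disjoint cycles, possibly including loops. Give the arc out of $i$ the weight

$$w_i=c_{i\sigma^*(i)}+f_i(r^*)+e_i+|r^*_i-r^*_{\sigma^*(i)}|.$$

The first two terms sum over $i$ to at most $\tau$. The differences $r^*_i-r^*_{\sigma^*(i)}$ sum to zero, and each is at most $c_{i\sigma^*(i)}+f_i(r^*)$. So their absolute values sum to at most $2\tau$. Hence $\sum_iw_i\le(L+3)\tau\le3h\lambda$.

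*Cutting the cycles.* In each cycle of weight $\omega>\lambda$, delete one arc and scan the remaining path. Whenever the next arc would bring the weight of the current piece above $\lambda$, delete that arc and start a new piece. Each deletion after the first ends a separate stretch of weight more than $\lambda$. So the cycle loses at most $1+\omega/\lambda\le2\omega/\lambda$ arcs. In all, at most $6h$ arcs are deleted, and every remaining path or cycle has weight at most $\lambda$.

*Adding links.* Close each remaining path that has at least one arc by a link from its last vertex to its first. Along a link, $r^*$ drops by at most $\lambda$, which is the link's length minus $\lambda$. Along a path without links, it drops by at most the path's length plus $\lambda$, by (5). A path with $t$ links has at most $t+1$ stretches without links. Therefore

$$r^*_j-r^*_k\le D_H(j,k)+\lambda\qquad\text{for all }j,k.$$

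*Choosing the partition.* The uncut cycles and the closed paths are vertex-disjoint. Ignoring loops, they are cycles of $H$, each of length at most $3\lambda$. Their total length is at most $3h\lambda+12h\lambda$. By Lemma 6, some partition separates at most $40h+2$ of their arcs. Within each part, $r^*$ varies by at most $6L\lambda+\lambda\le\Delta$.

Let $B$ contain the agents $i$ whose arc $(i,\sigma^*(i))$ was deleted or separated, and let $\pi=\sigma^*|_B$. Then $|B|\le46h+2$. Every other agent stays within her part and has $w_i\le\lambda\le\Delta$. So this outline fits. ∎

It remains to turn an outline into an allocation. Call an admissible pair $(i,j)$ *allowed* in either of two cases:

- $i\in B$ and $j=\pi(i)$;
- $i\notin B$, rooms $i$ and $j$ share a part, and $c_{ij}\le\Delta$.

The allowed rooms of an agent lie in a single part. Let $\mathcal A_K$ be the set of agents with an allowed room in part $K$.

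Let $Q$ be the set of vectors $r$ such that $r$ varies by at most $\Delta$ within each part, $s_{i\pi(i)}(r)\le a_i$ for $i\in B$, and $f_i(r)\le\Delta$ for $i\notin B$. These conditions are all difference constraints. By (1),

$$s_{ij}(r)\le a_i+3\Delta\qquad\text{whenever $(i,j)$ is allowed and } r\in Q.\tag{6}$$

> **Algorithm 2: Target-Envy$(I,a,\eta)$**
>
> **Input:** An instance $I$, envy targets $a$, and an accuracy $\eta$.
>
> **Output:** A feasible allocation with envies at most $a_i+\eta\tau$, or "No solution".
>
> For each outline from Lemma 7, do the following. If a step has no solution, go to the next outline.
>
> 1. For each part $K$, find a perfect matching of $\mathcal A_K$ to $K$ on allowed pairs that maximizes the smallest $\beta_{ij}$ used. Call this value $t_K$.
> 2. By shortest paths, find the coordinatewise greatest $y\in Q$ with $y_j\le t_K+\Delta$ for every part $K$ and every $j\in K$.
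> 3. Keep the allowed pairs $(i,j)$ with $\beta_{ij}\ge t_K-\Delta$, where $j\in K$. On these pairs, find a perfect matching $\sigma$ of maximum weight, where $(i,j)$ has weight $\min(\beta_{ij},y_j)$.
> 4. By linear programming, find feasible rents $r$ for $\sigma$ with envies at most $a_i+\eta\tau$. Return $(\sigma,r)$.
>
> If no outline succeeds, return "No solution".

**Theorem 5.** Consider arbitrary rent bounds and room-specific budgets, rational targets $a_i\ge0$ with sum $\tau>0$, and a rational $0<\eta\le1$. Algorithm 2 runs in time $n^{O(\log^2n/\eta)}$ times a polynomial in its input length. If some feasible allocation gives each agent $i$ envy at most $a_i$, the algorithm returns a feasible allocation giving each agent $i$ envy at most $a_i+\eta\tau$.

*Proof.* The running time follows from Lemma 7, and any returned allocation is valid by Step 4. Let $(\sigma^*,r^*)$ be feasible and meet the targets. We show that an outline fitting it succeeds.

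For such an outline, $r^*\in Q$, and $\sigma^*$ matches each $\mathcal A_K$ to $K$ on allowed pairs. So Step 1 succeeds. Let $t^*_K=\min_{j\in K}\beta^{\sigma^*}_j$, which is at most $t_K$. Since $r^*\le\beta^{\sigma^*}$ and $r^*$ varies by at most $\Delta$ on $K$,

$$r^*_j\le t^*_K+\Delta\qquad\text{for } j\in K.$$

So Step 2 succeeds, and $y\ge r^*$.

Build a matching part by part. If $t^*_K\ge t_K-\Delta$, use $\sigma^*$ on $K$. Otherwise $r^*_j<t_K$ throughout $K$, and we use the matching from Step 1. In both cases, each pair used has $\beta_{ij}\ge\max(r^*_j,\,t_K-\Delta)$. This matching is available in Step 3 and has weight at least $R_t$.

For the matching $\sigma$ that is chosen, put

$$r^+=\min(\beta^\sigma,y),\qquad r^-=\min(\beta^\sigma,r^*).$$

Both vectors lie between $l$ and $\beta^\sigma$, and $\sum_jr^-_j\le R_t\le\sum_jr^+_j$.

Steps 2 and 3 give $\beta^\sigma\ge y-2\Delta\ge r^*-2\Delta$. So each of $r^+$ and $r^-$ arises from a point of $Q$ by lowering rents by at most $2\Delta$. By (6), agent $i$ has envy at most $a_i+5\Delta=a_i+\eta\tau$ at both. By convexity, the same holds at a convex combination that sums to $R_t$. Hence Step 4 succeeds. ∎

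**Corollary 1.** For arbitrary rent bounds and room-specific budgets, and every rational $2\le\rho\le n$, the least maximum envy can be approximated within $\rho$ in time $2^{O((n/\rho)\log^3n)}$ times a polynomial in the input length.

*Proof.* Let $\varepsilon^*$ be the optimum. If $\varepsilon^*=0$, Theorem 4 attains it. Otherwise, run Algorithm 2 with $\eta=\rho/(4n)$ and all targets equal to $\varepsilon$, for each power $\varepsilon$ of $4/3$ in the range given in Section 3.4. Keep the best output. One guess lies in $[\varepsilon^*,4\varepsilon^*/3]$. It yields maximum envy at most
$$\varepsilon(1+\rho/4)\le\tfrac34\rho\varepsilon\le\rho\varepsilon^*.\qquad\blacksquare$$

**Remark 1.** Requiring agent $i$ to have utility at least $U_i$ amounts to the room-specific budgets $v_{ij}-U_i$. So both algorithms can enforce individual rationality, or any other utility floors, exactly. Their guarantees are then relative to the allocations that meet those floors.

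**Remark 2.** Logarithmic gaps remain for maximum envy. In polynomial time we achieve ratio $7n$, while ETH excludes $o(n/\log n)$. For ratio $n^\gamma$, the exponents in Corollary 1 and Theorem 2 differ by a factor of $\log^3n$.

## A Omitted Proofs

The two reductions use actual rents, without the shift of Section 3.2. Valuations that are not specified are $0$.

### Proof of Theorem 2

Take a 3-CNF formula with $m$ ordered clauses. We may assume that each clause has three literal occurrences and no complementary pair. Let $M\ge1$ be an integer.

**The core.** Each clause has one *top* room and two *bottom* rooms. Each literal occurrence $\alpha$ has rooms $\alpha_0,\dots,\alpha_M$ and agents $x^\alpha_0,\dots,x^\alpha_{M+1}$. Call $x^\alpha_{M+1}$ a *last* agent. Each clause thus has $3(M+2)$ agents and equally many rooms, and the core has $N=3m(M+2)$ of each. The agents *like* the following rooms:

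- $x^\alpha_0$ likes $\alpha_0$ and the top room of her clause.
- For $1\le t\le M$, $x^\alpha_t$ likes $\alpha_{t-1}$ and $\alpha_t$.
- $x^\alpha_{M+1}$ likes $\alpha_M$ and the two bottom rooms of her clause.
- $x^\alpha_1$ also likes $\alpha'_M$, for every occurrence $\alpha'$ of the complementary literal in a later clause.

An assignment of the core, together with rents, is *$\varepsilon$-good* if every agent has a room she likes and pays at most $\varepsilon$ more than the rent of any room she likes.

**Lemma 8.**

1. If the formula is satisfiable, there is a $(1/M)$-good assignment with rents in $[0,1]$, in which top rooms cost $1$ and last agents pay $0$.
2. If it is unsatisfiable, then in every $\varepsilon$-good assignment some top room costs at most $2\varepsilon$ more than some last agent pays.

*Proof.* (1) Fix a satisfying truth assignment, and call one true occurrence in each clause *active*. Top rooms cost $1$ and bottom rooms cost $0$.

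If $\alpha$ is active, give $x^\alpha_0$ the top room and give $x^\alpha_t$ room $\alpha_{t-1}$ for $t\ge1$. Let $\alpha_t$ cost $1-t/M$. If $\alpha$ is inactive, give $x^\alpha_t$ room $\alpha_t$ for $t\le M$, and give the last agent a bottom room. Let $\alpha_t$ cost $t/M$.

Neighboring rooms of a chain differ in rent by $1/M$, and no $x^\alpha_0$ or last agent likes a room cheaper than her own. It remains to check the extra rooms liked by $x^\alpha_1$. If $\alpha$ is inactive, she pays only $1/M$. If $\alpha$ is active, each complementary $\alpha'$ is inactive, so $\alpha'_M$ costs $1$.

(2) Agents like only rooms of their own clause or of later clauses. By induction from the last clause, the agents of each clause fill its rooms.

The top room of a clause is held by some $x^\alpha_0$. Call this $\alpha$ active. Then $\alpha_0$ must go to $x^\alpha_1$, room $\alpha_1$ must go to $x^\alpha_2$, and so on. In particular, a last agent holds $\alpha_M$.

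Since the formula is unsatisfiable, two active occurrences $\alpha,\alpha'$ are complementary. Say that $\alpha$ is in the earlier clause, whose top room is $j$. The conditions for $x^\alpha_0$ and $x^\alpha_1$ give $r_j\le r_{\alpha_0}+\varepsilon\le r_{\alpha'_M}+2\varepsilon$. ∎

Now add a room $O$, an agent $o$, $2N$ *spare* rooms and $2N$ *spare* agents. Then $n=3N+1\le28mM$. Core agents value the rooms they like at $2$. We complete the instance in two ways, each with the following property.

> $(\ast)$ If the formula is satisfiable, the least maximum envy is at most $1/M$. Otherwise it is at least $1/8$.

**The constraint $r\ge0$.** Let $R_t=N$. Spare agents and last agents value each spare room at $2$. All other agents value each spare room at $1$. Agent $o$ also values $O$ at $1$ and each top room at $2$.

Suppose the formula is satisfiable. Use Lemma 8(1), and give $O$ to $o$ at rent $0$. Give the spare rooms to the spare agents and split the remaining rent equally among them, so that each pays an amount in $[0,1/2]$. Core agents have utility at least $1$, and last agents have utility $2$. So no core agent envies a room that she does not like. Agent $o$ and the spare agents have no envy. The maximum envy is at most $1/M$.

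Suppose the formula is unsatisfiable, and that a feasible allocation has maximum envy $\varepsilon<1/8$. Some spare room costs at most $1/2$, so every agent has positive utility. Since rents are nonnegative, every agent has a room of positive value. Thus the spare agents fill the spare rooms, the core agents have rooms they like, and $o$ has $O$. In particular, the core is $\varepsilon$-good.

Agent $o$ has utility at most $1$, so every top room costs at least $1-\varepsilon$. Comparing with the cheap spare room shows that every last agent pays at most $1/2+\varepsilon$. Lemma 8(2) gives $1-\varepsilon\le1/2+3\varepsilon$, a contradiction.

**The constraint $r\le1$.** Let $R_t=2N+1$. Agent $o$ values $O$ at $2$, and last agents value $O$ at $3$. Spare agents value spare rooms and top rooms at $1$.

Suppose the formula is satisfiable. Use Lemma 8(1), and give $O$ to $o$ at rent $1$. The spare agents take the spare rooms and split the remaining rent equally, so that each pays an amount in $[1/2,1]$. Room $O$ offers a last agent utility $2$, which she already has. Agent $o$ and the spare agents have no envy. Again the maximum envy is at most $1/M$.

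Suppose the formula is unsatisfiable, and that a feasible allocation has maximum envy $\varepsilon<1/8$. The numbers $1-r_j$ are nonnegative and sum to $N$. So some spare agent pays at least $1/2$ and has utility at most $1/2$. Her envy bound shows that every room costs at least $-1/2-\varepsilon$, and every top room costs at least $1/2-\varepsilon$.

A room of value $0$ therefore gives utility at most $1/2+\varepsilon$. Agent $o$ and the core agents have utility at least $1-\varepsilon$, so they have rooms of positive value. Hence $o$ has $O$, and the core is $\varepsilon$-good. Comparing with $O$ shows that every last agent pays at most $\varepsilon$. Lemma 8(2) gives $1/2-\varepsilon\le3\varepsilon$, a contradiction.

**Choosing $M$.** Both instances are feasible and satisfy $(\ast)$.

For statement 1, the least $\ell_p$ norm is at most $n^{1/p}/M$ in the satisfiable case and at least $1/8$ otherwise. Take $M=m^C$ for a large constant $C$. Then $M/8>n^{1-\delta}$ for large $m$, so the gap exceeds $n^{1-1/p-\delta}$.

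For statement 2, take $M=\lceil Cm^{\gamma/(1-\gamma)}\rceil$ for a large constant $C$. Then $n^\gamma<M/8$ and $n^{1-\gamma}=O(m)$. The stated algorithm would decide 3-SAT in time $2^{o(m)}$.

For statement 3, suppose that an $o(n/\log n)$-approximation runs in time $O(n^C)$ on these instances, where $C\ge3$. Take $M=\lceil2^{\delta m}\rceil$ with $0<\delta<\delta_0/C$. Then $n/\log n=O(M)$, so the ratio is below $M/8$ for large $m$. This decides 3-SAT in time $2^{C\delta m}\,\mathrm{poly}(m)$, contradicting ETH. ∎

### Proof of Theorem 3

We reduce from Independent Set. Take a graph with $N$ vertices and $m\ge1$ edges, and a target size $1\le k\le N$. Let $M\ge1$ be an integer, and put $Y=2m(M+1)$. Agents value the rooms they like at $Y$.

- Each edge $e=xy$ has rooms $e_0,\dots,e_M$. Room $e_0$ is *attached* to $x$, and $e_M$ is attached to $y$. For $1\le t\le M$, one agent with budget $1$ likes $e_{t-1}$ and $e_t$. One further agent, with budget $0$, likes $e_0$ and $e_M$.
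- Each vertex $x$ has $Y$ rooms and $Y$ agents with budget $1$. These agents like the rooms of $x$ and all rooms attached to $x$.

Let $R_t=kY$. There are $n=(N+1/2)Y$ agents. The budgets sum to at least $R_t$, so the instance is feasible.

Suppose that $S$ is an independent set of size $k$. Vertex agents take the rooms of their own vertex, at rent $1$ for vertices in $S$ and at rent $0$ otherwise. For each edge, choose an endpoint outside $S$, and put the zero-budget agent in the room attached to it. Let rents rise along the chain in steps of $1/M$, from $0$ in that room to $1$ at the other end. Each remaining agent of the edge takes the more expensive of her two rooms.

Every room attached to a vertex of $S$ costs $1$, so all envies are at most $1/M$. The rents sum to at least $kY$. Scaling them down to total $kY$ preserves the budgets and the envy bound.

Now suppose that there is no independent set of size $k$, and that a feasible allocation has total envy $E<Y/2$. By Lemma 1, its welfare loss is less than $Y$. Some assignment gives everyone a room they like, so this allocation does too. The edge agents therefore fill the edge rooms, and the vertex agents have the rooms of their own vertices.

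Let $S$ be the set of vertices all of whose attached rooms have positive rent. The zero-budget agents ensure that $S$ is independent, so $|S|\le k-1$. An agent of a vertex outside $S$ likes a room of rent at most $0$, so her rent is at most her envy. Each of the $Y/2$ edge agents pays at most $1$. Hence

$$kY=R_t\le(k-1)Y+Y/2+E,$$

a contradiction. So every feasible allocation has average envy at least $Y/(2n)=1/(2N+1)$.

Take $M=(2Nm)^C$, with the constant $C$ so large that $M>(2N+1)n^{1-\delta}$. If the independent set exists, then by (2) an $n^{1-\delta}$-approximation has average envy at most $n^{1-\delta}/M<1/(2N+1)$. Its average envy therefore distinguishes the two cases. ∎

### Proof of Lemma 6

Let $d(j,k)=D_H(j,k)+D_H(k,j)$. For each vertex $x$, draw an independent radius $\theta_x$ whose density is $2^{-g-1}/\kappa$ on $[g\kappa,(g+1)\kappa)$, for $g=0,1,2,\dots$. The *ball* of $x$ is $\{j:d(x,j)\le\theta_x\}$. Order the vertices, and assign each vertex to the first ball that contains it.

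Fix a directed cycle $Z$ of length $w\le\kappa$ and a vertex $x$. Along an arc, $D_H(x,\cdot)$ rises by at most the arc's length, and $D_H(\cdot,x)$ falls by at most that length. Both functions return to their starting values around $Z$. So each has total variation at most $2w$ around $Z$, and $d(x,\cdot)$ has total variation at most $4w$.

Any two vertices of $Z$ are at $d$-distance at most $w$. So the values of $d(x,\cdot)$ on $Z$ lie in $[g\kappa,(g+2)\kappa)$ for some integer $g\ge0$. The ball of $x$ thus contains all of $Z$ with probability $P_x\ge2^{-g-2}$. The expected number of arcs of $Z$ with exactly one end in this ball is at most

$$4w\cdot\frac{2^{-g-1}}\kappa\le\frac{8w}\kappa P_x .$$

If an arc of $Z$ is separated, then some ball contains exactly one of its ends and no earlier ball contains $Z$. By independence, the expected number of separated arcs of $Z$ is at most

$$\frac{8w}\kappa\sum_xP_x\prod_{y<x}(1-P_y)\le\frac{8w}\kappa .$$

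Now truncate every radius at $L\kappa$. This guarantees property 1. It changes the outcome with probability at most $n2^{-L}\le1/(4n)$. A family of disjoint cycles has at most $n$ arcs, so its expected number of separated arcs is now at most $8W/\kappa+1/4$.

It remains to remove the randomness. Let $\varphi_{jk}$ be the probability that $j$ and $k$ are separated. Take $n^4$ independent partitions, and let $\hat\varphi_{jk}$ be the fraction of them that separate $j$ and $k$. Then

$$\mathbb E\sum_{j,k}(\hat\varphi_{jk}-\varphi_{jk})^2\le n^{-2}.$$

Fix the balls one at a time so that the conditional expectation of this sum never increases. Each ball has at most $n$ possible values, with rational probabilities. At any stage, a given partition separates $j$ and $k$ with conditional probability

$$\sum_x\Pr[\text{ball }x\text{ contains exactly one of }j,k]\ \prod_{y<x}\Pr[\text{ball }y\text{ contains neither}].$$

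The partitions remain independent, so these probabilities determine the conditional expectation, and it can be computed in polynomial time.

At the end, $|\hat\varphi_{jk}-\varphi_{jk}|\le1/n$ for all $j,k$. So for every family of cycles as in property 2, the average number of separated arcs over our $n^4$ partitions is at most $8W/\kappa+1/4+1$. Some partition does at least as well as the average. ∎
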